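# Stacks in Recurrent Neural Networks with Analytic Sigmoids: From One State Neuron to Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalinke and Lehmann keep an unrestricted stack in one linear saturation neuron of a layered recurrent neural network (RNN). They argue that sigmoidal neurons cannot do the same, because *pop* would have to invert *push*. We show that on an interval such an inversion is indeed forced. If piecewise analytic transformations implement a stack with at least two symbols, and the top symbol is read by finitely many thresholds, then some power of *pop*∘*push* is the identity on an interval. No encoding, margin or bound on precision is assumed. Hence one state neuron with a bounded analytic activation function cannot hold such a stack, even with the help of any number of sigmoidal hidden layers and recurrent threshold neurons. If threshold neurons are used only for the output, counters and Dyck languages are also excluded, for almost every initial state.

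The bound is tight. Two sigmoidal state neurons implement a stack, if *pop* is told the top symbol and no margin is required. Finally, no logistic or tanh network of any size keeps all stack contents in fixed, disjoint, compact convex cells.

## Introduction

Stacks connect recurrent neural networks to classical computation. They underlie the simulation of Turing machines in [17], and they are the subject of Kalinke and Lehmann's paper [5]. There a layered RNN is viewed as an iterated function system (IFS). Contractions with disjoint ranges serve as *push* operations, and their inverses serve as *pop* operations. This yields networks of linear saturation neurons that recognize the Dyck languages $\mathcal D(n)$ and feed back a single real number.

The same paper states that sigmoidal activation functions do not allow unrestricted stack operations, since no neuron computes the inverse of a sigmoid. This argument leaves two questions open. Must *pop* invert *push* at all? A network might represent one content by infinitely many states and move chaotically among them while always reporting the correct top symbol. And could a large network provide an inverse that a single neuron cannot?

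The negative results known to us do not answer these questions. They assume finite precision [18], [4], or pass to the limit of infinite weights [14]. The counting arguments of [15] concern tasks which are hard for piecewise linear systems as well. Accumulating fixed points are a known obstacle to analytic simulations on compact spaces (cf. [9]), but this presupposes an exact encoding. In the other direction, sigmoidal networks with many state neurons simulate Turing machines with exponential slowdown [8].

Our main result answers the first question for one real state variable, with unlimited precision and arbitrary real weights. It is a converse to the inversion condition of [5, Theorem 4]: in every piecewise analytic stack on an interval with at least two symbols and a threshold readout, some power of *pop*∘*push* is the identity on a subinterval. The proof has two steps. Theorems of Mañé [11] and of Martens, de Melo and van Strien [12] show that otherwise *pop*∘*push* would be expanding on part of the stack. An entropy argument then shows that an expanding map cannot preserve a stack. This argument adds up one contribution from each doubling of the scale, an idea familiar from lower bounds for oblivious Turing machines [16].

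For the second question we use Ax's theorem [1] to show that a logistic or tanh network has finitely many fixed points, for every choice of weights. Fixed points of compositions of single sigmoidal neurons are studied in [2]. Our quantitative version uses Khovanskii's bound [7], which was applied to sigmoidal networks in [6].

Section 1 fixes the model and Section 2 collects the required dynamics. Section 3 proves the main result, and Section 4 treats counters and Dyck languages. Section 5 gives the matching construction with two state neurons. Section 6 deals with logistic networks of any size, and Section 7 lists what remains open.

## 1 Notions and Notations

A *layered RNN* consists of finitely many neurons arranged in layers. Some of them are *state neurons*. In each time step every neuron applies its activation function to an affine combination of the one-hot input lines, the outputs of earlier layers, and the previous outputs of the state neurons. Each input symbol thus induces a transformation of the state space, and these transformations form the IFS of the network.

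We call a neuron *sigmoidal* if its activation function is bounded, nonconstant and real analytic on $\mathbb R$. Examples are the logistic function, tanh and arctan. A *threshold neuron* outputs 1 if its argument is nonnegative, and 0 otherwise.

The *content* of an $n$-ary stack is a word over $\{1,\dots,n\}$, written with the top symbol first. The operation $push_i$ is always legal. As in [5, Theorem 4] there is an operation $pop_i$ for each symbol, which is legal if $i$ is on top.

**Definition 1.** Let $f_i,g_i:\mathbf X\to\mathbf X$ be transformations assigned to $push_i$ and $pop_i$, and let $\rho:\mathbf X\to\{0,\dots,n\}$ be a *readout*. They *implement the $n$-ary stack from* $x_0\in\mathbf X$ if every legal sequence of operations, started on the empty stack, leads from $x_0$ to a state $x$ such that $\rho(x)$ is the top symbol, or 0 if the stack is empty. We then call $x$ *reachable* with the resulting content. A *counter* is a stack with $n=1$.

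A single *pop* operation is the special case $g_1=\dots=g_n$. The readout of a network must be a function of finitely many threshold outputs, computed from the state by further layers of sigmoidal and threshold neurons. Some restriction is necessary, since a state can record the entire input history.

Let $I=[0,1]$. Intervals may be open, closed, half-open or single points.

**Definition 2.** A map $F:I\to I$ is *piecewise analytic* if $I$ can be partitioned into finitely many intervals, the *pieces*, on each of which $F$ agrees with a function that is analytic on a neighborhood of the closure of the piece. A *step function* is constant on each of finitely many pieces. A *neutral interval* of $F$ is an interval of positive length on which $F^p$ is the identity, for some $p\ge1$.

Continuity is not required. A nonconstant analytic function takes each value finitely often on a compact interval. Hence compositions of piecewise analytic maps are piecewise analytic, and a step function applied after such a map is a step function. For the same reason, if $F$ has no neutral interval, then each $F^p$ has finitely many fixed points.

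**Lemma 3.** *Consider a layered RNN of sigmoidal and threshold neurons in which exactly one state neuron is sigmoidal. Its IFS can be represented by piecewise analytic maps of $I$, no composition of which has a neutral interval. Its readout becomes a step function.*

*Proof.* Let the sigmoidal state $x$, including its initial value, lie in $[-M,M]$. Fix an input symbol and the values of the binary state neurons. By induction over the layers, $[-M,M]$ splits into finitely many intervals on which every threshold neuron is constant and the argument of every neuron agrees with a function of $x$ analytic on $\mathbb R$. On each interval the new value of $x$ therefore agrees with a bounded analytic function on $\mathbb R$. The same induction shows that the readout is a step function.

Number the binary states $q=0,1,\dots$ and represent $(q,x)$ by $x+3Mq$. Make all maps constant on the gaps and rescale to $I$. Every piece of every composition is then the restriction of a bounded analytic function on $\mathbb R$. By the identity theorem, such a function cannot be the identity on an interval of positive length. □

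## 2 Dynamics of a Single State Neuron

A point $x$ of least period $p$ under a smooth map $h$ is *repulsive* if $|(h^p)'(x)|>1$. A critical point is *non-flat* if some derivative of $h$ is nonzero there. A compact set $Y$ with $h(Y)\subseteq Y$ is *expanding* if $h$ is smooth near $Y$ and $|(h^q)'|\ge3$ on $Y$ for some $q\ge1$.

We use two published results, which can also be found in [13, Chapters III and IV].

**Theorem 4.** *Let $h$ be a $C^\infty$ map of a compact interval into itself which sends endpoints to endpoints and whose critical points are interior and non-flat.*

*(i) (Martens, de Melo, van Strien [12].) All periodic points of sufficiently large period are repulsive.*

*(ii) (Mañé [11].) A compact set $Y$ with $h(Y)\subseteq Y$ is expanding if it contains no critical point and all its periodic points are repulsive.*

**Lemma 5.** *Let $F:I\to I$ be piecewise analytic without a neutral interval. Let $U\subseteq I$ be a finite disjoint union of compact intervals of positive length, on each of which $F$ agrees with a nonconstant function analytic near that interval. There is a finite set $E$, containing the boundary of $U$, such that every compact $Y\subseteq U\setminus E$ with $F(Y)\subseteq Y$ is expanding.*

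*Proof.* Extend $F|_U$ to a $C^\infty$ map $h$ of $[-1,2]$ into itself. We do this by interpolating on the finitely many complementary intervals, so that the endpoints are fixed and all new critical points are interior and non-flat. The critical points in $U$ are non-flat by analyticity, so Theorem 4 applies to $h$.

Let $E$ consist of the boundary points of $U$, the critical points in $U$, and the non-repulsive periodic points of $h$ whose orbits stay in $U$. The last of these are periodic points of $F$, and their periods are bounded by (i). Since $F$ has no neutral interval, $E$ is finite. Now apply (ii), noting that $h=F$ near $Y$. □

**Lemma 6.** *Let $Y\subset(0,1)$ be expanding for $F:I\to I$, and let $T=F^q$ satisfy $|T'|\ge3$ on $Y$.*

*(i) There is $\eta>0$ such that any $x,y\in Y$ with $|T^kx-T^ky|\le\eta$ for $0\le k<l$ satisfy $|x-y|\le2^{-l}$.*

*(ii) $Y$ has Lebesgue measure zero.*

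*Proof.* Both facts are standard. Choose $\eta$ so that $T$ is smooth and $|T'|\ge2$ on the closed $\eta$-neighborhood of $Y$. In (i) the distance at least doubles in each of $l$ steps, and it never exceeds 1.

For (ii), suppose that $x\in Y$ is a density point of $Y$. Let $B_t$ be the open interval of radius $\eta$ about $T^tx$. Pulling it back along the orbit of $x$ gives an interval $J_t\ni x$ which $T^t$ maps diffeomorphically onto $B_t$. Each $T^kJ_t$, $0\le k\le t$, lies within distance $2^{k-t}\eta$ of $T^kx$.

The function $\log|T'|$ is uniformly Lipschitz on these intervals, and their total length is bounded. Hence $|(T^t)'|$ varies on $J_t$ by at most a factor $C$ independent of $t$. Since $T(Y)\subseteq Y$,
$$\frac{|B_t\setminus Y|}{|B_t|}\le C\,\frac{|J_t\setminus Y|}{|J_t|}\longrightarrow0 .$$
A subsequence of the $B_t$ converges to an open interval $B$ with $|B\setminus Y|=0$. As $Y$ is closed, $B\subseteq Y$. But then $T^tB\subseteq Y$ is an interval of length at least $2^t|B|$ for every $t$, which is impossible. □

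## 3 Stacks on an Interval

Let $f_i,g_i:I\to I$ be piecewise analytic and let $\rho$ be a step function. We decode a state by popping repeatedly. Put $G(x)=g_{\rho(x)}(x)$ if $\rho(x)\ne0$, and $G(x)=x$ otherwise. Define
$$\pi_k(x)=\rho(x)\,\rho(Gx)\cdots\rho(G^{k-1}x).$$
Then $G$ is piecewise analytic and $\pi_k$ is a step function. If a stack is implemented and $x$ is reachable, then $\pi_k(x)$ consists of the top $k$ symbols of its content, padded with zeros.

The following lemma is the reason why we need no margin.

**Lemma 7.** *(i) For every finite $E\subset I$ and every $k$, the function $\pi_k$ takes at most $3|E|$ values on some neighborhood of $E$.*

*(ii) There are $\delta>0$ and $\Lambda\ge1$ such that, for every $m\ge0$, the function $\pi_{8m}$ takes at most $3^m$ values on any interval shorter than $\delta\Lambda^{-m}$.*

*Proof.* Near a given point, a step function has one value to the left, one at the point, and one to the right. This proves (i).

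For (ii), partition $I$ into finitely many intervals on which $\pi_8$ is constant and $G^8$ is $\Lambda$-Lipschitz, for some $\Lambda\ge1$. Let $\delta$ be the least distance between distinct endpoints of these intervals.

We use induction on $m$, the case $m=0$ being trivial. An interval shorter than $\delta\Lambda^{-m}$ contains at most one endpoint, so the partition cuts it into at most three intervals. Each of them is mapped by $G^8$ onto an interval shorter than $\delta\Lambda^{-(m-1)}$. The claim follows from $\pi_{8m}(x)=\pi_8(x)\,\pi_{8(m-1)}(G^8x)$. □

**Theorem 8.** *Let $n\ge2$. Suppose that piecewise analytic maps $f_i,g_i:I\to I$ and a step function $\rho$ implement the $n$-ary stack from some initial state. Then each $g_i\circ f_i$ has a neutral interval.*

*Proof.* Fix $i$ and suppose that $F=g_i\circ f_i$ has none. The map $F$ sends a reachable state to a reachable state with the same content. For $u\in\{1,2\}^*$ let $R(u)$ be the set of reachable states whose content begins with $u$. Then $F(R(u))\subseteq R(u)$.

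*Step 1: an expanding part of the stack.* Given a word $u$ and a finite set $E$, there is an extension $u'$ of $u$ such that $R(u')$ avoids a neighborhood of $E$. Indeed, choose $k$ with $2^{k-|u|}>3|E|$. By Lemma 7(i), some extension of length $k$ is not a value of $\pi_k$ near $E$.

Apply this first to the finite set consisting of the endpoints of the pieces of $F$ and the values of its constant pieces. We obtain a word $u_1$ such that $R(u_1)$ avoids a neighborhood of this set. Being invariant, $R(u_1)$ meets no constant piece. So it lies in a finite union $U$ of compact intervals, each in the interior of a nonconstant piece.

Let $E$ be given by Lemma 5, and extend $u_1$ to a word $u$ such that $R(u)$ avoids a neighborhood of $E$. The closure $Y$ of $R(u)$ lies in $U\setminus E$. It is invariant because $F$ is continuous on $U$. Hence $Y$ is expanding.

*Step 2: itineraries reveal the top symbols.* Take $T$ and $\eta$ from Lemma 6. Partition $I$ into $A$ intervals of length at most $\eta$, and let $P(x)$ be the interval containing $x$. Fix an integer $c$ with $2^c>\Lambda$ and put
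$$w_j(x)=\big(P(x),P(Tx),\dots,P(T^{cj-1}x)\big).$$
By Lemma 6(i), the points of $Y$ with a given value of $w_j$ lie in an interval of length at most $2^{-cj}$.

Let $m=\lceil(|u|+j)/8\rceil$. Since $3^{1/8}<2^{1/4}$, there is $j_0\ge1$ such that all $j\ge j_0$ satisfy
$$2^{-cj}<\delta\Lambda^{-m}\qquad\text{and}\qquad3^m\le2^{j/4}.$$
Lemma 7(ii) now gives the following.

> (∗) For $j\ge j_0$, the function $\pi_{|u|+j}$ takes at most $2^{j/4}$ values on the points of $Y$ with a given value of $w_j$.

*Step 3: a random content.* Fix an integer $r>4c\log_2A$ and let $M=2^rj_0$. For each $s\in\{1,2\}^M$ choose a reachable state $x_s$ with content $us$. Let $S$ be uniform on $\{1,2\}^M$, and let $\theta$ be independent of $S$ and uniform on $\{0,\dots,N-1\}$. Put
$$Z_k=P(T^{\theta+k}x_S),\qquad0\le k<cM .$$
The joint distribution of $S$ and the $Z_k$ lives on a fixed finite set. It therefore converges along a subsequence as $N\to\infty$. From now on we use the limit distribution.

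Write $S^j=(S_1,\dots,S_j)$ and $W_j=(Z_0,\dots,Z_{cj-1})$, and let $H$ denote entropy in bits. Every value of $(S,W_j)$ with positive probability has the form $(s,w_j(x))$, where $x$ is reachable with content $us$. By (∗),
$$H(S^j\mid W_j)\le j/4\qquad(j_0\le j\le M).\tag{1}$$

Shifting $\theta$ by $cj$ changes its distribution by at most $cj/N$ in total variation. In the limit, the two halves of $W_{2j}$ therefore have the same joint distribution with $S$. Subadditivity gives
$$H(W_{2j}\mid S^j)\le2H(W_j\mid S^j)\qquad(2j\le M).\tag{2}$$

*Step 4: each doubling costs entropy.* Let $j_0\le j\le M/2$ and $S'=(S_{j+1},\dots,S_{2j})$. We have $H(S'\mid S^j)=j$. Expanding $H(W_{2j},S'\mid S^j)$ in both orders yields
$$j+H(W_{2j}\mid S^{2j})=H(W_{2j}\mid S^j)+H(S'\mid W_{2j},S^j).$$
By (1), applied with $2j$, the last term is at most $j/2$. Together with (2) this gives
$$H(W_{2j}\mid S^{2j})\le2H(W_j\mid S^j)-j/2 .$$
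Thus the numbers $a_j=H(W_j\mid S^j)/j$ satisfy $a_{2j}\le a_j-1/4$. Since $a_{j_0}\le c\log_2A$, we obtain
$$a_M\le c\log_2A-r/4<0.$$
This is a contradiction. □

The theorem applies to the linear saturation networks of [5], where *pop*∘*push* is itself the identity. In general a power is needed, since a binary control may count the operations modulo some number. For sigmoidal networks, Lemma 3 gives the lower bound.

**Corollary 9.** *Let $n\ge2$. No layered RNN of sigmoidal and threshold neurons with exactly one sigmoidal state neuron implements the $n$-ary stack. This holds for all real weights and initial states, all numbers of hidden neurons and layers, and any number of threshold state neurons.*

Spending a fixed number of time steps on each operation does not help, because Lemma 3 covers compositions.

## 4 Counters and Dyck Languages

A counter holds too little information for the entropy argument. However, the recognizer of [5, Algorithm 2] may be started anywhere in an interval, and for sigmoidal networks even a set of positive measure is too much to ask.

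**Theorem 10.** *Let $f,g:I\to I$ be analytic on a neighborhood of $I$, and suppose that $g\circ f$ has no neutral interval. For any step function $\rho$, the initial states from which $f,g,\rho$ implement a counter form a set of measure zero.*

*Proof.* Let $Z$ be this set, and assume that it is nonempty. Then $f$ and $F=g\circ f$ are nonconstant, since each sends states with different counter values to states with different counter values. Let $E$ be given by Lemma 5 with $U=I$. Put
$$R_m=\{F^t(f^m(x)):x\in Z,\ t\ge0\},\qquad k=3|E|+1.$$
For $0\le m<k$, the function $\pi_k$ has the value $1^m0^{k-m}$ on $R_m$. These $k$ words are distinct. By Lemma 7(i), one of the sets $R_m$ avoids a neighborhood of $E$.

Its closure is expanding by Lemma 5, so it has measure zero by Lemma 6(ii). It contains $f^m(Z)$. The nonconstant analytic map $f^m$ is a local diffeomorphism outside a finite set, so $Z$ has measure zero too. □

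**Corollary 11.** *Consider a layered RNN with a single state neuron, in which all neurons outside the readout are sigmoidal. For almost every initial state it neither implements a counter nor recognizes a Dyck language $\mathcal D(n)$, $n\ge1$.*

*Proof.* Theorem 10 applies on every sufficiently large compact interval of states, by Lemma 3. A recognizer of $\mathcal D(n)$ implements a counter, with one opening bracket as *push*, its closing bracket as *pop*, and acceptance as the test for zero. □

## 5 Setting up a Stack with Two State Neurons

With a second state neuron, the content can be kept in the ratio of two signals. Both signals shrink, and the network becomes linear so quickly that the accumulated error stays below the bottom of the stack. Operating a sigmoid in its nearly linear range is an idea used in [8].

**Theorem 12.** *For every sigmoidal activation function $\sigma$ and every $n\ge1$, a network with two state neurons and one hidden layer of $6n+2$ neurons, all computing $\sigma$, implements the $n$-ary stack from a nonempty open set of initial states. The readout uses $n$ threshold neurons.*

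*Proof.* Choose $b,b'$ with $\sigma'(b)\ne0$ and $\kappa=\sigma'(b')-\sigma'(b)\ne0$. For $e\in\{0,1\}$ put
$$\gamma(z,e)=\sigma\big(b+(b'-b)e+z\big)-\sigma\big(b+(b'-b)e\big)-\sigma(b+z)+\sigma(b).$$
Then $\gamma(z,0)=0$ and $\gamma(z,1)=\kappa z+O(z^2)$.

Let $K=4(n+1)$ and $\lambda=1/(4K)$. Assign to the operations the matrices
$$M^{push_i}=\lambda\begin{pmatrix}1&0\\ i&1/K\end{pmatrix},\qquad M^{pop_i}=\lambda\begin{pmatrix}1&0\\ -Ki&K\end{pmatrix}.$$
Write the outputs of the state neurons as $\sigma(b)+u$ and $\sigma(b)+v$, and let $e_o$ be the input line of operation $o$. State neuron $k\in\{1,2\}$ receives the argument
$$b+\frac1{\kappa\,\sigma'(b)}\sum_o\Big(M^o_{k1}\,\gamma(u,e_o)+M^o_{k2}\,\gamma(v,e_o)\Big).$$
This takes three hidden neurons for each operation and two shared ones. Operation $o$ sends $(u,v)^\top$ to $M^o(u,v)^\top+O(u^2+v^2)$.

On the ratio $y=v/u$, the matrices act as $y\mapsto i+y/K$ and $y\mapsto K(y-i)$. Hence there are $C,\varepsilon>0$ with the following property. If $0<u\le\varepsilon$ and $|y|\le n+2$, then after one operation $0<u'\le u/(2K)$, and $y'$ differs from its ideal value by at most $Cu$.

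Encode the empty content by $\phi=0$, and put $\phi(is)=i+\phi(s)/K$. By induction $\phi(is)\in[i,i+\frac14)$. Start with
$$0<u_0<\min\{\varepsilon,\,1/(16KC)\},\qquad|y_0|<1/8 .$$
Let $s_t$ be the content after $t$ legal operations, and put
$$d_t=K^{|s_t|}\big(y_t-\phi(s_t)\big).$$
The ideal operations leave $d_t$ unchanged. As long as $|d_0|,\dots,|d_t|<1/4$, the estimates above apply and give $0<u_t\le u_0(2K)^{-t}$. Since $|s_{t+1}|\le t+1$,
$$|d_{t+1}-d_t|\le K^{t+1}Cu_t\le KCu_0\,2^{-t}.$$
It follows that $|d_{t+1}|<1/8+2KCu_0<1/4$, and the induction continues for all $t$.

Thus the integer nearest to $y_t$ is the top symbol, or 0 for the empty stack. It is determined by the signs of $v-(i-\frac12)u$ for $1\le i\le n$. □

For $n\ge2$, the least number of sigmoidal state neurons that implement a stack in the sense of Definition 1 is therefore exactly two. The state of this network converges to a point, so its readout has no margin.

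## 6 Fixed Cells in Logistic Networks

In [5] each content has a permanent place in the state space, namely an image of the interval for the empty stack. We say that a network *has fixed cells up to depth $m$* if there are pairwise disjoint nonempty compact convex sets $X_s$, for $|s|\le m$, such that
$$f_i(X_s)\subseteq X_{is}\quad\text{and}\quad g_i(X_{is})\subseteq X_s\qquad(|s|<m).$$
An exact encoding is the case where the cells are points. We show that no number of logistic neurons achieves this for all depths.

We use Ax's theorem [1]: if $y_1,\dots,y_r\in\mathbb C[[t]]$, $r\ge1$, have zero constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Theorem 13.** *Let $\sigma(x)=1/(1+e^{-x})$ act coordinatewise. For every real $k\times k$ matrix $W$ and every $b\in\mathbb R^k$, the equation $x=W\sigma(x)+b$ has finitely many real solutions. Their number is at most $2^{O(k^2)}$, uniformly in $W$ and $b$.*

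*Proof.* The solution set is compact and real analytic. If it were infinite, it would have a non-isolated point. By the curve selection lemma [10], it would then contain a nonconstant arc $x(t)$, $0\le t<\varepsilon$, given by convergent power series.

The series $\xi_i=x_i(t)-x_i(0)$ generate a free abelian group of some rank $r\ge1$. Let $y_1,\dots,y_r$ be a basis, and put $L=\mathbb C(e^{y_1},\dots,e^{y_r})$. Each $\xi_i$ is an integer combination of the $y_j$, so $\sigma(x_i)\in L$. The equation then gives $\xi_i\in L$ for all $i$, and hence $y_j\in L$ for all $j$. But $L$ has transcendence degree at most $r$, contrary to Ax's theorem.

Since $\sigma'=\sigma(1-\sigma)$, the functions $\sigma(x_1),\dots,\sigma(x_k)$ form a Pfaffian chain of length $k$ and degree 2. Khovanskii's theorem bounds the number of connected components of a set defined by equations of degree 1 in these functions and the $k$ variables by $2^{O(k^2)}$; see [7], [3]. Here the components are points. □

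**Corollary 14.** *If a layered RNN of $N$ logistic or tanh neurons has fixed cells for the $n$-ary stack up to depth $m\ge1$, then $\max\{m,n^{m-1}\}\le2^{O(N^2)}$. In particular, no such network has fixed cells for an unrestricted stack or counter.*

*Proof.* Since $\tanh x=2\sigma(2x)-1$, we may assume that all neurons are logistic. By Brouwer's theorem, $g_1\circ f_1$ has a fixed point in each $X_s$ with $|s|<m$. There are at least $\max\{m,n^{m-1}\}$ such cells.

Take two copies of the network, with their inputs fixed to $push_1$ and $pop_1$, and let each feed its state to the other. A fixed point of $g_1\circ f_1$ determines the arguments of all $2N$ neurons and can be recovered from them. These arguments solve an equation of the form in Theorem 13, with $k=2N$. □

For $n,m\ge2$, fixed cells thus require $\Omega(\sqrt{m\log n})$ logistic neurons even with unlimited precision. With fixed precision, the number of units needed for depth $m$ is $\Theta(m\log n)$ [4].

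## 7 Discussion

For one real state variable, the inversion on which the design of [5] rests is forced by the task, up to a power and on a subinterval. The statement of [5] about sigmoids is therefore true for one state neuron, stacks with at least two symbols, and all bounded analytic activation functions. It is also true for logistic and tanh networks of any size if contents occupy fixed convex cells. It fails for two state neurons if the representation may drift and *pop* is told the top symbol.

Two questions are not settled here. The first is whether the exceptional set of initial states in Corollary 11 is always empty. The second is whether a logistic network with several state neurons can implement a stack in real time with a fixed margin at the readout.
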